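# Removing the Rate Loss of Spatially Coupled BICM-ID for a Prescribed Outer Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatially coupled bit-interleaved coded modulation with iterative decoding (BICM-ID), only the interleaver is coupled. With a fixed outer code, the scheme loses rate relative to the coded-modulation (CM) capacity. We remove this loss without changing the code, which may be any binary linear block code with minimum distance at least two and no identically zero coordinate. We insert a rate-one shift-register scrambler that depends only on the code length and on the number $Q$ of bits per symbol. For every sufficiently large coupling width $W$, iterative decoding then attains arbitrarily small bit error probability on every memoryless channel, with every labeling, whose CM capacity exceeds $Q$ times the code rate by at least $2Q/W$. The cost per bit and iteration does not depend on the gap to capacity. For PAM and square QAM on the Gaussian channel, we also show that a suitable labeling, with no scrambler, makes the loss and the error probability exponentially small in $Q$ when $W$ is large enough. The analysis uses exact density evolution.

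## I. Introduction

Spatial coupling raises the belief-propagation threshold of a code ensemble to its maximum-a-posteriori (MAP) threshold [1]. The coupling need not be part of the code: it can be placed in the interleaver between an ordinary code and the modulator [2]. Takeuchi [3] studied this spatially coupled (SC) form of BICM-ID. Under an erasure approximation of the messages, he expressed its distance from the CM capacity through areas in an extrinsic information transfer (EXIT) chart. We ask whether this distance can be made zero when the outer code is given in advance and may be as weak as a repetition code.

Consider a memoryless channel whose input is a label in $\mathbb F_2^Q$. The constellation and its labeling are part of the channel, and no symmetry is assumed. Let $C_{\rm CM}$ be the mutual information for uniform labels, and put $C=C_{\rm CM}/Q$. Logarithms are binary.

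An outer code is **$n$-admissible** if it is a direct sum of binary linear codes of length at most $n$, each with minimum distance at least two and no identically zero coordinate. Its rate $r$ lies in $[1/n,1-1/n]$. Sums of repetition and single-parity-check codes give every rational rate in this interval.

Between the interleaver and the mapper we allow a scrambler, namely the rate-one filter $p(D)/q(D)$ with $p,q\in\mathbb F_2[D]$ of degree $m$. The receiver decodes the scrambler and the channel jointly, in segments of $\tau$ bits, where $Q$ divides $\tau$. The choice $p=q=1$, $\tau=Q$ is the scheme of [3].

Messages are described by binary memoryless symmetric (BMS) channels. Let $f$ and $g$ be the extrinsic transfer maps of the inner and outer decoders. With $L$ sections and coupling width $W$, the density-evolution (DE) equations are

$$
\mathsf a_l(i)=\frac1W\sum_{w=0}^{W-1}\mathsf z_{l+w}(i),\qquad
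\mathsf b_l(i)=\frac1W\sum_{w=0}^{W-1}f(\mathsf a_{l-w}(i)),\tag{1}
$$

$$
\mathsf z_l(i+1)=g(\mathsf b_l(i)),\qquad W-1\le l\le L-1.\tag{2}
$$

The sums are mixtures. In the code sections, those listed in (2), $\mathsf z_l(0)$ is the useless channel $\bot$. Elsewhere $\mathsf z_l(i)$ is always the perfect channel $\top$. Write $\langle\mathsf a,\mathsf b\rangle$ for the entropy of a uniform bit observed independently through $\mathsf a$ and $\mathsf b$. Then

$$
\mathcal E_l=\lim_{i\to\infty}\langle\mathsf z_l(i+1),\mathsf b_l(i)\rangle
$$

bounds the limiting bit error probability in code section $l$. Our main result is the following.

**Theorem 1.** *Fix $n\ge2$ and $Q\ge1$. For every sufficiently large $m$, there are constants $W_0,K_0$ and a pair $(p,q)$ of distinct primitive polynomials of degree $m$ with the following property. For every $n$-admissible outer code, all $L\ge W\ge W_0$, all $\tau\ge K_0W$, and every memoryless channel with*

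$$
C_{\rm CM}\ge Q\,(r+2/W),
$$

*we have $\mathcal E_l\le K_0/\tau$ in every code section. The fraction of pairs of distinct primitive polynomials that lack this property is exponentially small in $m$.*

The transmission rate is $Qr(L-W+1)/L$. Letting $W$, $L/W$ and $\tau/W$ grow therefore achieves the CM capacity while the code and the scrambler stay fixed. By varying $r$, one scrambler achieves the CM capacity of every channel with $1/n<C\le1-1/n$. One iteration costs $O(2^{m+Q}+2^n)$ operations per bit, whatever the gap to capacity.

For large constellations, a labeling can do almost all of the scrambler's work.

**Theorem 2.** *Fix $n\ge2$. There are $c>0$ and $Q_0$ such that the following holds for all $Q\ge Q_0$, all $L\ge W\ge8n$, and every $n$-admissible outer code. Equally spaced $2^Q$-point PAM, or square QAM for even $Q$, has a one-to-one labeling for which the scheme without a scrambler satisfies*

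$$
\mathcal E_l\le n/W+2^{-cQ}
$$

*on the additive white Gaussian noise (AWGN) channel, at every signal-to-noise ratio (SNR) with $C_{\rm CM}\ge Q(r+2/W)+2^{-cQ}$.*

Earlier capacity results for coupled systems design the code. Regular SC low-density parity-check codes achieve capacity on BMS channels as their degrees grow [4], and the corresponding behavior for BICM was observed numerically in [5]. Threshold saturation of SC turbo-like codes was proved on the erasure channel [6], where capacity is approached as a repetition factor grows [7]; see the survey [8]. The closest result is that of Kasai [9]. He proved that SC MacKay–Neal codes of fixed degrees $(\ell,3,3)$, $\ell\ge4$, achieve capacity on BMS channels at the rates $3/\ell$, and he treated symmetric Markov noise in [10]. In Theorem 1 the code is prescribed, every rational rate in $(0,1)$ is covered, the channel may be nonbinary and asymmetric, and the dependence of the gap on $W$ is explicit.

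Rate-one recursive precoding is a known device in iterative demodulation [11], [12]. Some recursive inner codes give no extrinsic information without prior information, which stalls an uncoupled decoder [13]. We turn this property to advantage.

Our theorems concern bit errors. We do not bound the number of iterations, and the values of $m$ and $W_0$ given by the proof are far from practical.

Section II describes the system and explains why the scrambler must have this form. Sections III and IV prove Theorems 1 and 2.

## II. Application

### A. SC BICM-ID with Scrambling

Each of the $L$ sections holds $M$ bits. The first $W-1$ sections are known training bits, and the others are filled with outer codewords. The random interleaver of [2], [3] spreads section $l$ equally over the channel sections $l,\dots,l-W+1$ modulo $L$.

A channel section is cut into segments of $\tau$ bits. In one segment, the scrambler input $u$ and output $x$ satisfy

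$$
u_t=\sum_{k=0}^m q_kv_{t-k},\qquad x_t=\sum_{k=0}^m p_kv_{t-k},\qquad 0\le t<\tau,\tag{3}
$$

where $v=(v_{-m},\dots,v_{\tau-1})$ and $p_0=q_0=1$. The first $m$ bits of $v$ form the initial state. Together with either $u$ or $x$, they determine $v$. The decoder treats them as unknown, so in the analysis $v$ is uniform. Then $u$ and $x$ are each uniform.

Groups of $Q$ consecutive bits form the symbols $U_j$, $X_j$ and $V_j$. A uniform dither known to the receiver is added to $X_j$ before transmission [14]. We include it in the channel output $Y_j$. This makes the channel symmetric under translations of $\mathbb F_2^Q$ and preserves $C_{\rm CM}$.

The receiver alternates between the forward–backward algorithm on each segment and bitwise MAP decoding of each outer summand. Let $Z$ consist of independent observations of the bits of $u$ through $\mathsf a$. Then $f(\mathsf a)$ is the uniform mixture over $t$ of the channels from $u_t$ to $(Y,Z_{\sim t})$, where $Z_{\sim t}$ omits position $t$. The map $g$ is defined in the same way for a uniform outer codeword, with no $Y$.

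All local constraints are linear, so the error probability does not depend on the transmitted word. As $M\to\infty$, decoding neighborhoods become trees with independent uniform section offsets. The standard argument [15] gives (1) and (2).

### B. Rate Loss

The decomposition in [3] is

$$
C_{\rm CM}-Qr=QS_{\rm b}+Q(S_{\rm t}-S_{\rm m}),
$$

where $S_{\rm t},S_{\rm m},S_{\rm b}$ are the top, middle and bottom areas between the EXIT curves. The second term was estimated there with a potential for multivariate recursions. We do not need that potential. An exact update is linear in the law of each incoming message, so the window averages can be taken before $f$ is applied, as in (1). For scalar recursions of this form, the threshold is set by a balance of areas [16].

The bottom area is a real obstacle. It arises because a demapper gives information about a bit even when nothing is known about the other bits. The next proposition, essentially Gallager's argument [17], shows that both the scrambler and its inverse must be recursive.

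**Proposition 1.** *Fix an $n$-admissible code and polynomials $p,q$ of degree at most $m$, and use the zero initial state. Suppose that the $2^Q$ output laws of the channel are linearly independent and mutually absolutely continuous, as for distinct points in AWGN. There is $c>0$, independent of the interleaver and the length, such that:*

1. *if $q=1$, every decoder has bit error probability at least $c$;*
2. *if $p=1$, the mutual information between message and output is at most $C_{\rm CM}-c$ per channel use.*

*Proof.* If $q=1$, changing the word of one summand changes at most $n(m+1)$ channel symbols. These two hypotheses cannot be separated with arbitrarily small error.

If $p=1$, each summand and each training bit gives a nontrivial parity check on at most $n(m+1)$ symbols. Each symbol meets at most $Q(m+1)$ of these checks, so linearly many of them involve disjoint groups of symbols. Given the dither, the input of each such group is uniform on a proper affine subspace. By linear independence, its output law has divergence at least a positive constant from the output law for uniform inputs. These divergences are superadditive. Their sum is therefore a lower bound on the total deficit in mutual information. ∎

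The choice of labeling in Theorem 2 is also essential. Take Gray-labeled PAM with $C\le1-\gamma_0$ for a fixed $\gamma_0>0$. By (17) below, the noise deviation is at least of order $2^{\gamma_0Q}$ point spacings. Flipping one of the $\gamma_0Q/2$ least significant bits moves a point by $O(2^{\gamma_0Q/2})$ spacings, so these bits are nearly unobservable. A constant fraction of the summands has all its bits in such positions. Hence Gray labeling gives vanishing error as $Q\to\infty$ only with a loss of $(1-r-o(1))Q$ bits.

## III. Proof of Theorem 1

### A. Sketch

For a BMS channel, let $H$ be the conditional entropy of a uniform input, $I=1-H$, $B$ the Bhattacharyya parameter, and $\chi$ the mean square of the conditional expectation of the $\pm1$ input. Write $\mathsf a\preceq\mathsf a'$ if $\mathsf a$ is degraded from $\mathsf a'$. We use the following standard facts [15], [18]:

$$
\chi\le2I,\qquad B^2\le1-\chi\le H\le B,\qquad
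\langle\mathsf a,\mathsf b\rangle\ge H(\mathsf a)H(\mathsf b).\tag{4}
$$

Sequences that are monotone under degradation converge weakly. The maps $f,g$ are weakly continuous and monotone, and the functionals used here are weakly continuous. The form $\langle\cdot,\cdot\rangle$ extends bilinearly to differences of channels.

Define

$$
F(\mathsf a)=\frac1\tau H(u\mid Y,Z),\qquad
\delta(\mathsf a)=F(\mathsf a)-H(\mathsf a)+C.
$$

Let $G(\mathsf b)$ be the entropy per coordinate of a uniform outer codeword observed through $\mathsf b$. The potential is

$$
V(\mathsf a,\mathsf b)=\langle\mathsf a,\mathsf b\rangle-F(\mathsf a)-G(\mathsf b).
$$

A fixed point (FP) is a pair with $\mathsf b=f(\mathsf a)$ and $\mathsf a=g(\mathsf b)$. The proof has three parts, dealing with the chain, the outer code and the scrambler.

**Theorem 3.** *There is an FP $(\mathsf a,\mathsf b)$ with $V(\mathsf a,\mathsf b)\le1/W$ and $\mathcal E_l\le\langle\mathsf a,\mathsf b\rangle$ in every code section.*

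Put $\epsilon=1/(32n^4)$. Call the inner system **$\eta$-sharp** if

$$
F(\mathsf a)\le\eta\ \text{ whenever }H(\mathsf a)\le C-\epsilon,\qquad
\delta(\mathsf a)\le\eta\ \text{ whenever }H(\mathsf a)\ge C+\epsilon.
$$

**Theorem 4.** *Let the outer code be $n$-admissible, let $r\le C\le1-1/(2n)$, and let the inner system be $\eta$-sharp. Every FP satisfies*

$$
I(\mathsf a)\le(n-1)I(\mathsf b),\qquad B(\mathsf a)\le(n-1)B(\mathsf b),\tag{5}
$$

$$
V(\mathsf a,\mathsf b)\ge\min\left\{C-r-\eta+\frac{I(\mathsf a)^2}{2n^2},\ \frac{\langle\mathsf a,\mathsf b\rangle}{n}-\eta\right\}.\tag{6}
$$

Sharpness leaves an error $\eta$ near $\bot$ and $\top$. To reach capacity with a fixed scrambler, we also need contraction at these two ends. Below, $c$ denotes positive constants that depend only on $n$ and $Q$ and may change from line to line.

**Theorem 5.** *For large $m$, all but a fraction $2^{-cm}$ of the pairs of distinct primitive polynomials have the following properties, for every $\tau\ge2m$ and every channel with $1/(2n)\le C\le1-1/(2n)$.*

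1. *The inner system is $\eta$-sharp with $\eta=2^{-cm}+3m/\tau$.*
2. *If $I(\mathsf a)\le m^{-4}$, then $I(f(\mathsf a))\le I(\mathsf a)/n$.*
3. *If $B(\mathsf a)\le m^{-4}$, then $B(f(\mathsf a))\le B(\mathsf a)/(2n)+K_1/\tau$, where $K_1$ depends only on $n,Q,m$.*

*Proof of Theorem 1.* Put $W_0=2n^3m^{16}$. Take $m$ large, and then take $K_0>\max\{m,2nK_1\}$ so large that $\eta\le m^{-16}/(2n^3)$ for all $\tau\ge K_0W$. Degrading the channel can only increase $\mathcal E_l$. By erasing symbols at random, we may therefore assume $C=r+2/W\le1-1/(2n)$. Let $(\mathsf a,\mathsf b)$ be the FP of Theorem 3.

Suppose $I(\mathsf a)\le m^{-4}$. Then (5) and property 2 give $I(\mathsf a)\le(1-1/n)I(\mathsf a)$, so $\mathsf a=\mathsf b=\bot$. Since $H(u\mid Y)\le H(x\mid Y)+m$,

$$
V(\bot,\bot)=1-F(\bot)-r\ge C-r-m/\tau>1/W.
$$

This is a contradiction.

Hence $I(\mathsf a)>m^{-4}$, and the first term in (6) is at least $2/W$. The second term must be at most $1/W$. With (4) and (5), this gives

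$$
B(\mathsf a)^4/n^2\le\langle\mathsf a,\mathsf b\rangle\le n(\eta+1/W)\le m^{-16}/n^2.
$$

So property 3 applies, and $B(\mathsf a)\le B(\mathsf a)/2+nK_1/\tau$. Finally,

$$
\mathcal E_l\le H(\mathsf a)\le B(\mathsf a)\le2nK_1/\tau.\qquad∎
$$

### B. Proof of Theorem 3

We adapt the shift argument of [18], [19]. Monotonicity replaces the usual bound on second derivatives, so the estimate does not depend on $\tau$.

The mutual information between two independent observations of one uniform bit is

$$
J(\mathsf a,\mathsf b)=\langle\mathsf a,\mathsf b\rangle+1-H(\mathsf a)-H(\mathsf b)\ge I(\mathsf a)I(\mathsf b),\tag{7}
$$

where the inequality follows from (4).

**Lemma 1.** *Let $\mathsf a\preceq\mathsf a'$. Then $\langle\mathsf a-\mathsf a',\mathsf e\rangle$ lies in $[0,H(\mathsf a)-H(\mathsf a')]$ and does not increase when $\mathsf e$ is upgraded. Moreover,*

$$
\langle\mathsf a-\mathsf a',f(\mathsf a')\rangle\le F(\mathsf a)-F(\mathsf a')\le H(\mathsf a)-H(\mathsf a').
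$$

*The same bounds hold for $(G,g)$.*

*Proof.* Realize the output $Z$ of $\mathsf a$ by degrading the output $Z'$ of $\mathsf a'$. By (7),

$$
\langle\mathsf a-\mathsf a',\mathsf e\rangle=H(\mathsf a)-H(\mathsf a')-I(Z';Z_{\mathsf e}\mid Z).
$$

The first assertions follow by data processing.

Next, replace $\mathsf a'$ by $\mathsf a$ one coordinate at a time, using

$$
H(u\mid Y,Z)=H(u_t\mid Y,Z)+H(u\mid u_t,Y,Z_{\sim t}).
$$

The change at coordinate $t$ is $\langle\mathsf a-\mathsf a',\mathsf e_t\rangle$. Here $\mathsf e_t$ is degraded from the $t$th component of $f(\mathsf a')$. Apply the first assertions and average over $t$. The proof for $G$ is identical. ∎

Consider the one-sided chain in which (2) holds for all $l\ge W-1$ and (1) holds for all integers $l$. By induction, its messages improve with $i$, deteriorate with $l$, and are degraded from those of the finite chain. The finite chain also improves with $i$, so $\mathcal E_l$ exists.

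Let $i\to\infty$ in the one-sided chain, and put $\mathsf y_l=f(\mathsf a_l)$. As $l\to\infty$, the pair $(\mathsf a_l,\mathsf b_l)$ converges to an FP $(\mathsf a,\mathsf b)$. We have $\mathsf z_l\succeq\mathsf a$ and $\mathsf b_l\succeq\mathsf b$, which proves the bound on $\mathcal E_l$.

For very negative $l$ we have $\mathsf a_l=\top$, and for all $l$ we have $\mathsf z_l\succeq g(\mathsf b_l)$. Lemma 1 and telescoping give

$$
F(\mathsf a)\ge\sum_l\langle\mathsf a_{l+1}-\mathsf a_l,\mathsf y_l\rangle,
$$

$$
G(\mathsf b)\ge\sum_l\langle\mathsf b_{l+1}-\mathsf b_l,\mathsf z_l\rangle
=\sum_l\langle\mathsf y_{l+1}-\mathsf y_l,\mathsf a_l\rangle.
$$

The equality follows from (1) by rearranging nonnegative terms. Subtracting these bounds from the telescoping series for $\langle\mathsf a,\mathsf b\rangle$ gives

$$
V(\mathsf a,\mathsf b)\le\sum_l\langle\mathsf a_{l+1}-\mathsf a_l,\mathsf y_{l+1}-\mathsf y_l\rangle.
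$$

Now $\mathsf a_{l+1}-\mathsf a_l=(\mathsf z_{l+W}-\mathsf z_l)/W$. By Lemma 1, the $l$th term is at most $(H(\mathsf y_{l+1})-H(\mathsf y_l))/W$. The sum is at most $1/W$. ∎

### C. Proof of Theorem 4

Let $\mathbf c$ be a uniform word of one summand, with length $n'\le n$ and dimension $k'$. Let $Z$ be its observation through $\mathsf b$. Every coordinate $c_t$ is uniform.

Since the minimum distance is at least two, $c_t$ is the sum of at most $n-1$ other coordinates, which can be chosen linearly independent. The Bhattacharyya parameter is subadditive at a parity check [15]. Also, $I(c_t;Z_{\sim t})\le(n-1)I(\mathsf b)$. Averaging over coordinates and summands proves (5).

Any one coordinate can be omitted in bounding $H(\mathbf c\mid Z)$. Omitting the one with the largest conditional entropy gives

$$
H(\mathbf c\mid Z)\le(1-1/n)\sum_tH(c_t\mid Z).\tag{8}
$$

For a second bound, order the coordinates so that $I(Z_t;Z_{\sim t})$ is largest for the first. Then

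$$
\begin{aligned}
H(\mathbf c\mid Z)&=k'-n'I(\mathsf b)+\sum_tI(Z_t;Z_{<t})\\
&\le k'-n'I(\mathsf b)+(1-1/n)\sum_tI(Z_t;Z_{\sim t}).
\end{aligned}\tag{9}
$$

Because $\mathsf a=g(\mathsf b)$, the averages of $H(c_t\mid Z)$ and $I(Z_t;Z_{\sim t})$ over the outer code are $\langle\mathsf a,\mathsf b\rangle$ and $J(\mathsf a,\mathsf b)$. Thus (8) yields

$$
V\ge\langle\mathsf a,\mathsf b\rangle/n-F(\mathsf a).\tag{10}
$$

Similarly, (9), (7) and (5) yield

$$
V\ge C-r-\delta(\mathsf a)+J(\mathsf a,\mathsf b)/n
\ge C-r-\delta(\mathsf a)+I(\mathsf a)^2/n^2.\tag{11}
$$

If $H(\mathsf a)\le C-\epsilon$, then (6) follows from (10). If $H(\mathsf a)\ge C+\epsilon$, it follows from (11).

In the remaining case, mix $\mathsf a$ with $\top$ to obtain $\mathsf a'$ with $H(\mathsf a')=C-\epsilon$. Lemma 1 gives

$$
\delta(\mathsf a)\le\delta(\mathsf a')=F(\mathsf a')+\epsilon\le\eta+\epsilon.
$$

Moreover $I(\mathsf a)\ge1-C-\epsilon\ge1/(4n)$, so $\epsilon\le I(\mathsf a)^2/(2n^2)$. Again (11) gives (6). ∎

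### D. Proof of Theorem 5: Sharpness

We first prove packing and covering bounds that hold for all $\mathsf a$ at once. They combine the spectrum method of Shulman and Feder [20] with the truncation used in channel resolvability [21].

Let a pair $T=(u,x)\in\mathbb F_2^K\times\mathbb F_2^K$ be observed as $O=(Z,Y)$. The bits of $u$ pass through $\mathsf a$, and $x$ passes through a dithered channel with $2^K$ inputs. Let $\nu_Y$ be the law of $Y$ for uniform $x$, and let $\rho_Y(\cdot\mid x)$ be its density given $x$, relative to $\nu_Y$. Under input $x$, the law of $\log\rho_Y(Y\mid x)$ does not depend on $x$. Put

$$
\gamma=\Pr\{|\log\rho_Y-KC|>\epsilon K/4\}.
$$

Let $\bar\rho_Y$ be $\rho_Y$ with all values above $2^{K(C+\epsilon/4)}$ replaced by zero. Define

$$
\pi_1(x)=\Pr\{\log\rho_Y(Y\mid x)\ge K(C-\epsilon/4)\mid 0\text{ is sent}\},
$$

$$
\pi_2(x)=\int\Big(2^{-K}\sum_{x'}(-1)^{x\cdot x'}\bar\rho_Y(y\mid x')\Big)^2d\nu_Y(y).
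$$

Markov's inequality and Parseval's identity give

$$
\sum_x\pi_1(x)\le2^{K(1-C+\epsilon/4)},\qquad
\sum_x\pi_2(x)\le2^{K(C+\epsilon/4)}.\tag{12}
$$

Make the same definitions for $Z$, with $I(\mathsf a)$ in place of $C$. We may regard $Z$ as dithered too, since dithering a BMS channel gives an equivalent channel. The resulting functions $\pi_1^Z,\pi_2^Z$ depend only on Hamming weight. Put $\rho=\rho_Z\rho_Y$ and $\nu=\nu_Z\otimes\nu_Y$. A pair **passes** if its two log densities reach the thresholds in $\pi_1^Z$ and $\pi_1$.

For one use of a channel with $2^Q$ inputs, the information density $\imath$ satisfies $\imath\le Q$ and $\mathbb E2^{-\imath}\le1$. Chernoff bounds for its sums are therefore uniform over such channels. In particular, the analogue of $\gamma$ for $Z$ is exponentially small in $K$, uniformly in $\mathsf a$.

Call a list $\mathcal D$ of pairs **flat for $\pi$** if, for every $k$,

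$$
\sum_{(u,x)\in\mathcal D,\ |u|=k}\pi(x)\le2^{\epsilon K/4-K}\binom Kk\sum_x\pi(x).\tag{13}
$$

**Lemma 2.** *The following hold for large $K$, with $c$ depending only on $n$.*

1. *Let $H(\mathsf a)\le C-\epsilon$, and let $\mathcal D$ be flat for $\pi_1$. Except with probability $\gamma+2^{-cK}$, the transmitted pair passes and no pair differing from it by an element of $\mathcal D$ passes.*
2. *Let $H(\mathsf a)\ge C+\epsilon$, and let $\mathcal D$ be flat for $\pi_2$ and have no repeated elements. Put $\phi(T)=\sum_{\omega\in\mathcal D}(-1)^{\omega\cdot T}$. If $\mathbb E|\phi(T)|\le2$ for uniform $T$, then*
$$
\int\big|\mathbb E_T[\phi(T)\rho(o\mid T)]\big|\,d\nu(o)\le2\gamma+2^{-cK}.
$$

*Proof.* In case $s\in\{1,2\}$, (12), its analogue for $Z$, and (13) give

$$
\sum_{(u,x)\in\mathcal D}\pi_s^Z(u)\pi_s(x)\le2^{-\epsilon K/4}.\tag{14}
$$

The first assertion follows by the union bound.

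For the second, replace $\rho$ by $\bar\rho_Z\bar\rho_Y$. This changes the integral by at most $\mathbb E|\phi|$ times the probability that a truncation occurs. What remains is the $L^1(\nu)$ norm of a sum of Fourier coefficients indexed by $\mathcal D$. The coefficient at $\omega$ depends on the dither $d$ only through the factor $(-1)^{\omega\cdot d}$. Distinct coefficients are therefore orthogonal in $L^2(\nu)$. The squared $L^2$ norm of their sum is the left side of (14), and Cauchy–Schwarz completes the proof. ∎

**Choice of the polynomials.** Put $N=\lfloor m/Q\rfloor$ and $K=(N-1)Q$. Consider the truncated code

$$
\mathcal T=\{(qv,pv)\bmod D^{NQ}:\deg v<NQ\}.
$$

Let $\mathcal D(q,p)$ list the symbols $1,\dots,N-1$ of the words with $V_0\ne0$.

Choose the interior coefficients of $p$ and $q$ independently and uniformly, with $p_0=q_0=p_m=q_m=1$. Suppose the first one of $v$ is at $t_1<Q$. For $Q\le t<NQ$, the bit $(qv)_t$ is $q_{t-t_1}$ plus a function of earlier coefficients, and $1\le t-t_1<m$. The same holds for $p$. Hence every entry of the list is uniform on $\mathbb F_2^{2K}$.

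Let $\mathcal X$ be a type class of sequences of $N-1$ symbols. The expected number of entries with $|u|=k$ and $x\in\mathcal X$ is at most $2^{Q-K}\binom Kk|\mathcal X|$. There are polynomially many pairs $(k,\mathcal X)$. By Markov's inequality, except with probability $2^{-cm}$, both $\mathcal D(q,p)$ and $\mathcal D(p,q)$ are flat for every nonnegative function of the type. For $N-1$ uses of a memoryless channel, $\pi_1$ and $\pi_2$ are such functions, and $\gamma\le2^{-cm}$.

By the formula for Euler's totient, there are at least $(2^m-1)/(m(m+1))$ primitive polynomials of degree $m$. So $p$ and $q$ are distinct and primitive with probability at least $m^{-5}$ for large $m$. Conditioning on this event keeps the exceptional probability exponentially small. Fix a nonexceptional pair.

**The bound on $F$.** Let $H(\mathsf a)\le C-\epsilon$. Write $O_j$ for the observations of $T_j=(U_j,X_j)$. Then

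$$
\tau F(\mathsf a)\le m+\sum_jH(V_j\mid v_{<jQ},O).
$$

After we subtract the known contribution of $v_{<jQ}$, the next $N$ symbols form a word of $\mathcal T$. By Lemma 2, $V_j$ can be decoded with error probability at most $2^{-cm}$. Apply Fano's inequality to all but the last $N-1$ terms, which contribute at most $m$ in total. This gives $F(\mathsf a)\le2^{-cm}+2m/\tau$.

**The bound on $\delta$.** Let $H(\mathsf a)\ge C+\epsilon$. Write $\nu$ now for the output law of the whole segment when $u,x$ are independent and uniform. By symmetry,

$$
I(v;O)=\tau(C+I(\mathsf a))-\mathrm{KL}(P_O\|\nu).
$$

Since $H(u\mid O)\le\tau+m-I(v;O)$, the chain rule and data processing give

$$
\tau\delta(\mathsf a)\le m+\mathrm{KL}(P_O\|\nu)
\le m+\sum_j\big(2Q-H(T_j\mid O_{<j})\big).\tag{15}
$$

The first $N-1$ terms contribute at most $2m$. In each later term, condition also on $v_{<(j-N+1)Q}$, which can only increase the term. We must then estimate the last symbol $T_*$ of a uniform word of $\mathcal T$ from observations $O'$ of the other symbols.

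Put $\mu_\xi=\mathbb E[(-1)^{\xi\cdot T_*}\mid O']$. Bounding divergence by chi-square divergence shows that the term is at most $2\sum_{\xi\ne0}\mathbb E|\mu_\xi|$. Expand the indicator of $\mathcal T$ in characters. Then $\mathbb E|\mu_\xi|$ is the integral in Lemma 2 for

$$
\mathcal D=\{\omega:(\omega,\xi)\in\mathcal T^\perp\}.
$$

This set is empty or a coset of a subspace, so $\mathbb E|\phi|\le1$.

It remains to check flatness. A pair belongs to $\mathcal T^\perp$ exactly when its time reversal $(\tilde u,\tilde x)$ satisfies $\tilde uq+\tilde xp=0\bmod D^{NQ}$. Equivalently, $(\tilde u,\tilde x)=(ph,qh)\bmod D^{NQ}$ for some $h$. Since $\xi\ne0$, the first symbol of $h$ is nonzero. Thus the reversal of $\mathcal D$ is a sublist of $\mathcal D(p,q)$, and $\mathcal D$ is flat for $\pi_2$.

Lemma 2 and (15) give $\delta(\mathsf a)\le2^{-cm}+3m/\tau$. This proves property 1.

### E. Proof of Theorem 5: Contraction

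Let $\beta(d)$ be the Bhattacharyya coefficient between the inputs $0$ and $d$ of the dithered channel.

**Lemma 3.** *There is $\theta\in(0,1/2]$, depending only on $n$ and $Q$, with the following property. If $1/(2n)\le C\le1-1/(2n)$, there are nonzero $\lambda,\lambda'\in\mathbb F_2^Q$ such that*

$$
\beta(d)\le1-\theta\ \text{ whenever }\lambda\cdot d=1,\qquad \beta(\lambda')^2\ge\theta.
$$

*Proof.* Put $\mu_\lambda=\mathbb E[(-1)^{\lambda\cdot X}\mid Y]$. Since $QC\le2\sum_{\lambda\ne0}\mathbb E\mu_\lambda^2$, some $\lambda\ne0$ has $\mathbb E\mu_\lambda^2\ge c$. By symmetry,

$$
\mathbb E[\mu_\lambda\mid X=d]=(-1)^{\lambda\cdot d}\,\mathbb E\mu_\lambda^2.
$$

If $\lambda\cdot d=1$, the output laws for $0$ and $d$ are therefore at total variation distance at least $c$. Hence $\beta(d)\le\sqrt{1-c^2}$.

Let $\Lambda(d)$ be the likelihood ratio of $d$ to $0$. When $0$ is sent, Jensen's inequality gives

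$$
Q(1-C)=\mathbb E\log\sum_d\Lambda(d)
\le2\,\mathbb E\log\sum_d\sqrt{\Lambda(d)}
\le2\log\Big(1+\sum_{d\ne0}\beta(d)\Big).
$$

This provides $\lambda'$. ∎

Call a nonzero $v$ **connected** if consecutive points of its support differ by at most $2m$. Every $v$ is a sum of connected components. For $m\ge Q$, their outputs (3) occupy disjoint sets of symbols. Call $v$ **interior** if its support lies in $[0,\tau-m)$.

For nonzero $\lambda$, let $|x|_\lambda$ count the symbols with $\lambda\cdot X_j=1$. Define

$$
S_t(\zeta)=\sum_{v\ \text{connected},\ u_t=1}\zeta^{|u|-1}(1-\theta)^{|x|_\lambda}.
$$

**Lemma 4.** *Let $p,q$ be any distinct primitive polynomials of sufficiently large degree $m$, and let $0\le\zeta\le2m^{-4}$. The interior words contribute at most $\zeta/(2n)$ to each $S_t(\zeta)$. The other words contribute at most a constant $K_1=K_1(n,Q,m)$ to $\sum_tS_t(\zeta)$.*

*Proof.* Let a connected $v$ have first and last support points $t_1$ and $t_2$. Its outputs lie in the interval $[t_1,t_2+m]\cap[0,\tau)$. Let $\ell$ be the length of this interval, and put $\Delta=2mQ$.

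We claim that each subinterval of length $\Delta$ contains either a one of $u$ or a whole symbol with $\lambda\cdot X_j=1$. By connectedness, $v$ does not vanish on the subinterval. If $u$ vanishes there, then $v_t=\operatorname{Tr}(\kappa\alpha^{-t})$ on it and on the preceding $m$ positions. Here $\alpha$ is a root of $q$, and $\kappa\in\mathbb F_{2^m}$ is nonzero. Regarding $\lambda$ as a polynomial of degree less than $Q$, we obtain

$$
\lambda\cdot X_j=\operatorname{Tr}\big(\kappa\,p(\alpha)\,\lambda(\alpha^{-1})\,\alpha^{-jQ}\big).
$$

The factors $p(\alpha)$ and $\lambda(\alpha^{-1})$ are nonzero. Since $\alpha$ is primitive and $Q\le2^{m/2}$, the element $\alpha^Q$ lies in no proper subfield. Any $m$ consecutive powers of it therefore form a basis, so the trace cannot vanish for $m$ consecutive values of $j$. The subinterval contains at least $m$ whole symbols, and the claim follows.

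Thus $|x|_\lambda\ge\ell/\Delta-1-|u|$. Writing $k=|u|-1$, we obtain

$$
\zeta^k(1-\theta)^{|x|_\lambda}\le4e^{-\theta\ell/\Delta}(2\zeta)^k.\tag{16}
$$

An interior $v$ is determined by $u=qv$, which has ones at both ends of the interval. Hence $k\ge1$. If $k=1$, then $q$ divides $1+D^{\ell-1}$, and primitivity forces $\ell\ge2^m$. For given $t,\ell,k$, there are at most $(2\ell)^k/k!$ choices of $u$. The interior contribution is therefore at most

$$
4\sum_{\ell\ge1}e^{-\theta\ell/\Delta}\Big[(4\ell\zeta)^2e^{4\ell\zeta}+4\ell\zeta\,\mathbf 1\{\ell\ge2^m\}\Big].
$$

For large $m$ we have $4\zeta\le\theta/(2\Delta)$. The sum is then $\zeta\,(O(m^3\zeta)+o(1))$, which is at most $\zeta/(2n)$.

For a word that is not interior, the interval is a prefix or a suffix of the segment. The word is determined by $u$ and its initial state. For given $\ell,k$, there are at most $2^{m+1}\ell^{k+1}/k!$ pairs $(v,t)$ with $u_t=1$. By (16), their total contribution is at most

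$$
K_1=2^{m+3}\sum_{\ell\ge1}\ell e^{-\theta\ell/(2\Delta)}.\qquad∎
$$

**Proof of property 3.** Send $v=0$. Let $\Lambda(v)$ be the likelihood ratio of $v$ to $0$ given $(Y,Z_{\sim t})$.

A word with $u_t=1$ splits as $v'+v''$, where $v'$ is the connected component responsible for $u_t$ and $v''$ has $u_t=0$. Their outputs occupy disjoint symbols, so $\Lambda(v)=\Lambda(v')\Lambda(v'')$. Consequently,

$$
\frac{\sum_{v:u_t=1}\Lambda(v)}{\sum_{v:u_t=0}\Lambda(v)}
\le\sum_{v'\ \text{connected},\ u_t=1}\Lambda(v').
$$

The expected square root of the left side is the Bhattacharyya parameter of the extrinsic channel at $t$. For a word $v'$ with outputs $(u,x)$,

$$
\mathbb E\sqrt{\Lambda(v')}=B(\mathsf a)^{|u|-1}\prod_j\beta(X_j).
$$

By subadditivity of the square root and Lemma 3, that Bhattacharyya parameter is at most $S_t(B(\mathsf a))$. Average over $t$ and apply Lemma 4.

**Proof of property 2.** We compare with erasure channels, as in information percolation [22]. Suppose that $A\to X\to Z$ is a Markov chain, $X$ is a bit with any distribution, and $Z$ is its output through a BMS channel $\mathsf e$. Then

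$$
I(A;Z)\le\chi(\mathsf e)\,I(A;X).
$$

This is the Ahlswede–Gács inequality for the binary symmetric channel [23], averaged over the crossover probability.

For a channel symbol $X$, let $\bar X$ be its coset modulo $\{0,\lambda'\}$. Given $\bar X$, the channel is BMS with $\chi\le1-\beta(\lambda')^2\le1-\theta$. For every Markov chain $A\to X\to Y$, it follows that

$$
I(A;Y)\le I(A;\bar X)+(1-\theta)I(A;X\mid\bar X).
$$

Apply these inequalities with $A=u_t$ to one observation at a time, conditioning on all the others. The extrinsic information about $u_t$ can only increase if the observations are replaced as follows:

- each other bit of $u$ is revealed independently with probability $\chi(\mathsf a)$;
- each $\bar X_j$ is revealed, and $X_j$ itself is revealed independently with probability $1-\theta$.

The new observations are linear functions of the uniform vector $v$. They are independent of $u_t$ unless they determine it. If they determine it, the code (3) has a dual word $(u',x')$ with $u'_t=1$ such that all other positions in the support of $u'$, and all symbols with $\lambda'\cdot X'_j=1$, are revealed.

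Let $p^*,q^*$ be the reciprocal polynomials, which are again distinct and primitive. Dual words satisfy $u'q^*=x'p^*$. Hence

$$
(u',x')=(p^*h,q^*h),\qquad \deg h<\tau-m.
$$

These are the interior words of the scrambler with $(q,p)$ replaced by $(p^*,q^*)$. We may replace $h$ by its connected component responsible for position $t$. The required observations of such a word are revealed with probability

$$
\chi(\mathsf a)^{|u'|-1}(1-\theta)^{|x'|_{\lambda'}}.
$$

By (4), $\chi(\mathsf a)\le2I(\mathsf a)\le2m^{-4}$. The union bound and the interior part of Lemma 4, with $\lambda'$ in place of $\lambda$, give

$$
I(f(\mathsf a))\le\chi(\mathsf a)/(2n)\le I(\mathsf a)/n.
$$

This completes the proof of Theorem 5, and hence of Theorem 1. ∎

## IV. Proof of Theorem 2

In this section all constants depend only on $n$. We show that a random linear change of labeling makes a single symbol sharp.

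Consider PAM with unit spacing and output $x+\sigma\Gamma$, where $\Gamma$ is standard normal. Its information density is $Q-\log S$, with

$$
S=\sum_{x'}\exp\left\{\frac{\Gamma^2}{2}-\frac12\Big(\Gamma+\frac{x-x'}\sigma\Big)^2\right\}.
$$

Put $R=\min\{2^Q,1+\sigma\}$. Comparison with the Gaussian integral gives $S\le3Re^{\Gamma^2/2}$. At least $R/2$ points lie within distance $\sigma$ of $x$, and each contributes at least $e^{-|\Gamma|-1/2}$. Therefore

$$
|\ln S-\ln R|\le\Gamma^2/2+|\Gamma|+2.\tag{17}
$$

The information density thus has exponential tails about its mean, uniformly in $Q$ and $\sigma$. The same holds for square QAM, which consists of two independent PAM channels. In Lemma 2 with $K=Q$, we conclude that $\gamma\le2^{-cQ}$.

Fix an SNR and any initial labeling. Relabel by $x=Au$, where $A$ is a uniformly random invertible binary matrix. Adding a uniform dither to $x$ is equivalent to adding one to the new label $u$. The nonzero words of the graph of $A$ and of its dual are

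$$
\mathcal D_1=\{(u,Au):u\ne0\},\qquad
\mathcal D_2=\{(u,A^{-\mathsf T}u):u\ne0\}.
$$

For fixed $u\ne0$, each second component is uniform over the nonzero vectors. By Markov's inequality, except with probability $4Q\,2^{-\epsilon Q/4}$, the list $\mathcal D_s$ is flat for $\pi_s$ for both $s=1,2$. Fix such an $A$.

If $H(\mathsf a)\le C-\epsilon$, Lemma 2 and Fano's inequality give $F(\mathsf a)\le2^{-cQ}$.

Suppose $H(\mathsf a)\ge C+\epsilon$. The density of $(Z,Y)$ relative to $\nu$ is

$$
\varrho=1+\mathbb E_T[\phi(T)\rho(\cdot\mid T)],
$$

where $\phi$ is formed from $\mathcal D_2$. Since $\mathcal D_2\cup\{0\}$ is a subspace, $\mathbb E|\phi|\le2$. Lemma 2 gives $\|\varrho-1\|_{L^1(\nu)}\le2^{-cQ}$. Also $\varrho\le2^Q$, so

$$
Q\delta(\mathsf a)=I(Y;Z)=\int\varrho\log\varrho\,d\nu
\le(Q+2)\|\varrho-1\|_{L^1(\nu)}.
$$

Hence the inner system is $\eta$-sharp with $\eta=2^{-2c_0Q}$, for some $c_0>0$ that does not depend on the SNR.

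Choose the labeling at the SNR for which

$$
C=r+2/W+2^{-c_0Q}/Q.
$$

For $W\ge8n$ and large $Q$, this is at most $1-1/(2n)$, and the first term in (6) is at least $2/W$. Theorems 3 and 4 give

$$
\mathcal E_l\le\langle\mathsf a,\mathsf b\rangle\le n/W+n\eta\le n/W+2^{-c_0Q}.
$$

A higher SNR upgrades the channel, so the same labeling satisfies this bound there too. ∎
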